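# Partial least squares with surplus factors in single-index models

Claude

*Autonomous unpublished manuscript*

**Summary.** In a single-index model with normal predictors, partial least squares (PLS) recovers the direction of the index when the number of factors equals the number $M$ of relevant eigenvalues. We ask what the factors after the $M$th do, and whether the usual selection criteria retain them. The predictor distribution is fixed, and the response has a finite fourth moment and is correlated with the index. For every number of factors from $M$ onwards, we find the exact order and the limit law of the difference between PLS and least squares. The root-$n$ limit of PLS can be non-normal. We then derive the limits of the corrected Akaike criterion and of leave-one-out cross-validation, and these differ. If all eigenvalues are relevant and $L\ge1$ of them are repeated, each of the first $L$ surplus factors lowers the asymptotic risk. Cross-validation then retains all $L$ with probability tending to 1. The Akaike criterion does not, and in the worst case it roughly doubles the risk. For a general covariance matrix we bound the limiting regret of cross-validation, with constants that do not depend on the link or the collinearity.

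*Keywords*: Akaike information criterion; Cross-validation; Krylov space; Relevant components; Single-index models; Sliced inverse regression

## 1. Introduction

Naik and Tsai (2000) proved that PLS is consistent up to scale in single-index models when the number $q$ of factors equals the number $M$ of relevant eigenvalues. In comparing PLS with sliced inverse regression (SIR), however, they chose $q$ by the corrected Akaike criterion $\mathrm{AIC}_C$ (Hurvich and Tsai, 1989). They remarked that cross-validation is more usual, and that a factor costs more than one parameter. Do these criteria find $M$, and would it be good if they did?

The question requires the law of PLS for $q>M$. There the population Krylov matrix loses rank, so the linearizations of Denham (1997) and Phatak *et al.* (2002) give no limit theorem. Helland and Almøy (1994), Cook *et al.* (2013) and Cook and Forzani (2019) took $q=M$, and Basa *et al.* (2024) treated one factor. The risk bounds of Castelli *et al.* (2024) assume a population Krylov matrix of full rank. Surplus factors are allowed in the inequalities of del Val *et al.* (2023) and Helland (2025), which do not give distributions. Krämer and Sugiyama (2011) computed degrees of freedom for PLS from its derivative, and Magnanensi *et al.* (2015) saw in simulations that Akaike's criterion selects too many factors if each counts as one parameter. We know of no earlier limit law for a general $q>M$, or for the selected $q$.

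We supply these laws for a fixed number of normal predictors. Section 2 describes the sequence of PLS estimators and the two criteria. Section 3 compares the selected estimators with ordinary least squares (OLS) and SIR, and evaluates the limits for the three designs of Naik and Tsai. Section 4 discusses the scope of the results.

## 2. Model structure, surplus factors and their selection

### 2.1. Single-index model

We observe $n$ independent copies of $(x,y)$, where

$$y=g(U)+\epsilon,\qquad U=\beta_0+x'\beta, \tag{1}$$

and the link $g$ is unknown. The following assumption is in force throughout, and the model stays fixed as $n\to\infty$.

*Assumption 1.* The vector $x$ is normal, of dimension $p\ge2$, with positive definite covariance $\Sigma$. The error $\epsilon$ is independent of $x$ and has positive variance. Also, $E(y^4)<\infty$ and $\operatorname{cov}(y,U)\ne0$.

Our procedures are location invariant, so we take $E(x)=0$ and $E(y)=0$. By Brillinger (1983), $\gamma=\Sigma^{-1}\operatorname{cov}(x,y)$ is a non-zero multiple of $\beta$. Put

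$$e=y-x'\gamma,\qquad \tau^2=\operatorname{var}(e),\qquad a=\gamma'\Sigma\gamma,\qquad R^2=a/(a+\tau^2).$$

Let $\lambda_j$ be the distinct eigenvalues of $\Sigma$, with eigenprojections $P_j$ and multiplicities $m_j$. Call $\lambda_j$ *relevant* if $\gamma_j=P_j\gamma\neq0$, and label the relevant eigenvalues $1,\ldots,M$. Write $a_j=\lambda_j\|\gamma_j\|^2$.

Let $Q$ project onto the orthogonal complement of $\gamma_1,\ldots,\gamma_M$. Then $Q_j=QP_j$ has rank $d_j=m_j-1$ for $j\le M$ and $d_j=m_j$ for $j>M$. We shall use repeatedly that

$$Qx\ \text{ is independent of }\ ((I-Q)x,\,e),\qquad E(e)=0,\qquad E(xe)=0. \tag{2}$$

Define

$$J=\{j:d_j\ge1\},\qquad L=|J|,\qquad N_t=M+\sum_j\min(t-1,d_j)\quad(t=1,2,\ldots).$$

Thus $L$ counts the eigenvalues that are irrelevant or repeated. We have $N_1=M$, $N_2=M+L$ and $N_t=p$ for large $t$. Finally, let

$$\pi(\lambda)=\prod_{i\le M}\Big(1-\frac{\lambda}{\lambda_i}\Big),\qquad v_j=\tau^2\pi(\lambda_j)^2+\lambda_j^2\sum_{i\le M}a_i\,\pi[\lambda_j,\lambda_i]^2, \tag{3}$$

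where $\pi[\cdot,\cdot]$ is the divided difference, equal to the derivative when its arguments coincide. Every $v_j$ is positive because the roots of $\pi$ are simple.

### 2.2. Partial least squares

Let $S$ be the sample covariance matrix of $x$, with divisor $n-1$, and let $b$ be the OLS slope. The $q$-factor PLS estimator $\hat\beta_q$ is the projection of $b$ onto

$$\mathcal K_q=\operatorname{span}(Sb,\ldots,S^qb)$$

in the inner product defined by $S$ (Helland, 1990). Write $D_q=b-\hat\beta_q$, so that $D_p=0$. If $q<M$, the vectors $\gamma,\Sigma\gamma,\ldots,\Sigma^q\gamma$ are linearly independent. In that case $\hat\beta_q$ is continuous in $(S,b)$ at $(\Sigma,\gamma)$, and its limit is not a multiple of $\gamma$.

For a vector $z$ and $\ell\ge0$, let $\Pi_\ell$ be the Euclidean projection onto $\operatorname{span}(\Sigma z,\ldots,\Sigma^\ell z)$, with $\Pi_0=0$. Put

$$\Phi_\ell(z)=z-\Pi_\ell z=\phi_\ell(\Sigma)z .$$

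The polynomial $\phi_\ell$ minimizes $\sum_j\phi(\lambda_j)^2\|P_jz\|^2$ subject to $\phi(0)=1$ and $\deg\phi\le\ell$; see Blazère *et al.* (2014) for such residual polynomials. It is unique if at least $\ell$ of the $P_jz$ are non-zero. Also, $\Phi_\ell(z)\neq0$ exactly when more than $\ell$ of them are non-zero.

*Proposition 1.* For $M\le q<p$, write $q=N_t+\ell$ with $N_t\le q<N_{t+1}$. Jointly over these $q$,

$$n^{1/2}\Sigma^{1/2}(b-\gamma)\to\xi,\qquad n^{t/2}\Sigma^{1/2}D_q\to\Phi_\ell(Z^{(t)}) \tag{4}$$

in distribution, and $\Phi_\ell(Z^{(t)})\ne0$ almost surely. The vector $Z^{(t)}$ is a sum of independent vectors $Z_j^{(t)}$, one for each $j$ with $d_j\ge t$. Each is spherically distributed in the range of $Q_j$, and

$$\|Z_j^{(t)}\|^2\sim v_j\prod_{i\ne j}\Big(1-\frac{\lambda_j}{\lambda_i}\Big)^{2\min(t-1,d_i)}\ \chi^2_{d_j}\chi^2_{d_j-1}\cdots\chi^2_{d_j-t+1}, \tag{5}$$

with independent $\chi^2$-variables. For $Z=Z^{(1)}$, the pair $(\xi,Z)$ is centred normal, with

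$$\operatorname{cov}(Q\xi)=\tau^2Q,\qquad \operatorname{cov}(Z)=\sum_jv_jQ_j,\qquad \operatorname{cov}(\xi,Z)=\tau^2\pi(\Sigma). \tag{6}$$

Thus PLS approaches OLS in stages of order $n^{-1/2},n^{-1},\ldots$, and stage $t$ lasts for as many factors as there are $j$ with $d_j\ge t$. The cause is that sampling splits repeated eigenvalues and gives irrelevant ones a small weight. The effect of eigenvalue clusters on conjugate gradients is discussed by Carson *et al.* (2022). Products of $\chi^2$-variables also arise for conjugate gradients on white Wishart matrices (Paquette and Trogdon, 2023).

We first prove a deterministic version. Let $\delta_j=0$ for $j\le M$ and $\delta_j=1$ otherwise. Given a symmetric matrix $H$ and a vector $h$, put $A_j=-P_jHP_j/\lambda_j$ and

$$c_j=\gamma_j\quad(j\le M),\qquad c_j=P_jh+\sum_{i\le M}\frac{P_jH\gamma_i}{\lambda_j-\lambda_i}\quad(j>M).$$

Call $(H,h)$ *regular* if $c_j,A_jc_j,\ldots,A_j^{m_j-1}c_j$ are linearly independent for every $j$.

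For a given $t$, let $\nu_j=\min(t-\delta_j,m_j)$. Then $\sum_j\nu_j=N_t$, and $\nu_j<m_j$ exactly when $d_j\ge t$. Let $u_j$ be the component of $A_j^{\nu_j}c_j$ orthogonal to all $A_j^rc_j$ with $0\le r<\nu_j$, and define

$$z^{(t)}=\sum_{j:\,d_j\ge t}\lambda_j^{1/2}\prod_{i\neq j}(1-\lambda_j/\lambda_i)^{\nu_i}\,u_j. \tag{7}$$

*Lemma 1.* Let $S=\Sigma+\eta H_\eta$ and $b=\gamma+\eta h_\eta$, where $H_\eta$ is symmetric, $\eta\downarrow0$ and $(H_\eta,h_\eta)$ tends to a regular pair $(H,h)$. If $N_t\le q=N_t+\ell<N_{t+1}$, then $\eta^{-t}\Sigma^{1/2}D_q\to\Phi_\ell(z^{(t)})$.

*Proof.* Let $\hat P_j$ be the spectral projection of $S$ for its $m_j$ eigenvalues near $\lambda_j$, so that $\hat P_j\to P_j$. We claim that

$$\hat A_j:=\eta^{-1}(I-S/\lambda_j)\hat P_j\to A_j,\qquad \eta^{-\delta_j}\hat P_jb\to c_j. \tag{8}$$

For the first limit, $P_j\hat A_j=-P_jH_\eta\hat P_j/\lambda_j\to A_j$, and $P_j\hat A_j=(I-\hat P_j+P_j)\hat A_j$. The second is immediate for $j\le M$. For $j>M$, the identity $(S-\lambda_iI)\gamma_i=\eta H_\eta\gamma_i$ gives $\eta^{-1}\hat P_j\gamma_i\to P_jH\gamma_i/(\lambda_j-\lambda_i)$, which proves the claim.

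If $d_j\ge t$, put $\omega_j(\lambda)=(1-\lambda/\lambda_j)^{\nu_j}$. Otherwise put $\omega_j(\lambda)=\prod(1-\lambda/\hat\lambda)$, where $\hat\lambda$ runs over the $m_j$ eigenvalues of $S$ near $\lambda_j$. In both cases $\omega_j$ has degree $\nu_j$ and tends to $(1-\lambda/\lambda_j)^{\nu_j}$. By (8), $\eta^{-t}\omega_j(S)\hat P_jb$ tends to $A_j^{\nu_j}c_j$ in the first case. It is zero in the second. Hence $\omega=\prod_j\omega_j$ satisfies

$$\eta^{-t}\omega(S)b\to V:=\sum_{j:\,d_j\ge t}\ \prod_{i\neq j}(1-\lambda_j/\lambda_i)^{\nu_i}A_j^{\nu_j}c_j .$$

Since $\omega(0)=1$ and $\deg\omega=N_t$, we have $b-\omega(S)b\in\mathcal K_q$. So $D_q$ is also the residual of $\omega(S)b$ after projection onto $\mathcal K_q$.

We next find the limit of $\mathcal K_q$. For $0\le r<\nu_j$ consider

$$f_{jr}(\lambda)=\eta^{-r-\delta_j}\,\lambda\,(1-\lambda/\lambda_j)^r\prod_{i\ne j}\omega_i(\lambda).$$

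This polynomial vanishes at 0 and has degree at most $N_t$, so $f_{jr}(S)b\in\mathcal K_q$. By (8), $\hat P_jf_{jr}(S)b$ tends to a non-zero multiple of $A_j^rc_j$. For $i\ne j$, we have $\hat P_if_{jr}(S)b=O(\eta^{t-r-\delta_j})$, and $r+\delta_j\le t-1$. The space $\mathcal K_q$ also contains $\eta^{-t}S^r\omega(S)b$ for $1\le r\le\ell$. We have therefore found $q$ vectors in $\mathcal K_q$ whose limits span

$$\mathcal V+\operatorname{span}(\Sigma V,\ldots,\Sigma^\ell V),\qquad \mathcal V=\operatorname{span}\{A_j^rc_j:\ 0\le r<\nu_j,\ \text{all } j\}. \tag{9}$$

By regularity $\mathcal V$ has dimension $N_t$. It is spanned by eigenvectors of $\Sigma$, so its orthogonal complements in the Euclidean and $\Sigma$ inner products agree. The component of $V$ in that complement is $\Sigma^{-1/2}z^{(t)}$, which has non-zero components in $N_{t+1}-N_t>\ell$ eigenspaces. Thus the space (9) has dimension $q$. As $\dim\mathcal K_q\le q$, the projections onto $\mathcal K_q$ converge to the $\Sigma$-orthogonal projection onto (9). The residual of $V$ under this projection is $\Sigma^{-1/2}\Phi_\ell(z^{(t)})$. □

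*Proof of proposition 1.* By the central limit theorem, $n^{1/2}(S-\Sigma,b-\gamma)$ converges to a centred normal pair $(H,h)$ with the covariance of $(xx'-\Sigma,\Sigma^{-1}xe)$. Put $\xi=\Sigma^{1/2}h$.

Choose an orthonormal eigenbasis of $\Sigma$ containing the vectors $\gamma_j/\|\gamma_j\|$, $j\le M$. In this basis the entries of $H$ on and above the diagonal are independent. By (2), $\operatorname{cov}(Q\xi)=\tau^2Q$, and $QH$ is uncorrelated with $h$, hence independent of it.

Let $G_j=Q_jA_jQ_j$. Let $\zeta_j=Q_jA_jc_j$ for $j\le M$, and $\zeta_j=c_j$ for $j>M$. When $j\le M$, induction on $r\ge1$ shows that $A_j^rc_j-G_j^{r-1}\zeta_j$ lies in the span of $c_j,\ldots,A_j^{r-1}c_j$. Consequently, for every $j$ with $d_j\ge t$, the vector $u_j$ is the component of $G_j^{t-1}\zeta_j$ orthogonal to $\zeta_j,\ldots,G_j^{t-2}\zeta_j$.

Define $Z^{(t)}$ by (7). For $t=1$ its $j$th term is

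$$Z_j=\lambda_j^{1/2}\Big\{\pi(\lambda_j)Q_jh+\sum_{i\le M}\pi[\lambda_j,\lambda_i]Q_jH\gamma_i\Big\}. \tag{10}$$

Since $\operatorname{cov}(Q_jH\gamma_i)=\lambda_ja_iQ_j$, this gives (6). The vectors $Z_j$ and the matrices $G_j$ are all independent. For general $t$, the term $Z_j^{(t)}$ is $\prod_{i\ne j}(1-\lambda_j/\lambda_i)^{\min(t-1,d_i)}$ times the component of $G_j^{t-1}Z_j$ orthogonal to $Z_j,\ldots,G_j^{t-2}Z_j$.

On the range of $Q_j$, the matrix $G_j$ belongs to the Gaussian orthogonal ensemble with off-diagonal variance 1. When such a matrix is reduced to tridiagonal form from a fixed starting vector, its off-diagonal entries are independent variables $\chi_{d_j-1},\ldots,\chi_1$ (Trotter, 1984). The component just described has length $\|Z_j\|$ times the product of the first $t-1$ of them. Conditioning on $Z_j$ gives (5) and shows that $(H,h)$ is almost surely regular. Sphericity follows from the rotation invariance of $(G_j,Z_j)$.

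Now (4) follows from lemma 1 with $\eta=n^{-1/2}$ and the extended continuous mapping theorem (van der Vaart (1998), theorem 18.11). The limit is non-zero because more than $\ell$ of the $Z_j^{(t)}$ are non-zero. □

The first stage determines the limit law of the estimator itself.

*Proposition 2.* For $M\le q=M+\ell\le p$,

$$n^{1/2}\Sigma^{1/2}(\hat\beta_q-\gamma)\to\xi-\Phi_\ell(Z) \tag{11}$$

in distribution, and $\hat\beta_q-b=o_p(n^{-1/2})$ if and only if $\ell\ge L$. The limit is normal for $\ell=0$ and for $\ell\ge L$. For $0<\ell<L$ it is not normal, except possibly when $\pi(\lambda_j)^2/v_j$ has the same non-zero value for all $j\in J$.

*Proof.* Only the last assertion needs proof. Let $\kappa_j=\tau^2\pi(\lambda_j)/v_j$. By (6), $\xi-\sum_J\kappa_jZ_j$ is independent of $Z$. Suppose that the limit (11) is normal. Independent summands of a normal variable are normal (Cramér, 1936), so

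$$Y=\sum_{j\in J}\{\kappa_j-\phi_\ell(\lambda_j)\}Z_j$$

is normal. Since $\phi_\ell$ depends only on the weights $w_j=\|Z_j\|^2$, the vector $Y$ is centred, with a covariance of the form $\sum_J\sigma_j^2Q_j$.

The polynomial $\phi_\ell$ is continuous in $w$ wherever at least $\ell$ weights are positive. If exactly $\ell$ are positive, its roots are the corresponding eigenvalues. As $0<\ell<L$, no $\phi_\ell(\lambda_j)$ with $j\in J$ is constant in $w$, and so $\sigma_j^2>0$.

Both sides of

$$\sum_J\{\kappa_j-\phi_\ell(\lambda_j)\}^2w_j/\sigma_j^2=\sum_Jw_j/v_j \tag{12}$$

then have the $\chi^2_{p-M}$-distribution. Their ratio is unchanged by rescaling $Z$, so it is independent of the right-hand side. Comparing the variances and means of the logarithms shows that the ratio is 1. By continuity, (12) holds whenever at least $\ell$ weights are positive.

Taking exactly $\ell$ positive weights gives $\sigma_j^2=\kappa_j^2v_j$ for every $j\in J$. Now take exactly $\ell+1$ positive weights, and restrict sums to their indices. Let $\alpha_j\neq0$ be the Lagrange coefficients for which $f(0)=\sum\alpha_jf(\lambda_j)$ whenever $\deg f\le\ell$. Then $\phi_\ell(\lambda_j)=(\alpha_j/w_j)/\sum_i(\alpha_i^2/w_i)$, and (12) becomes

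$$\frac{\sum(\alpha_j^2/w_j)\,\sigma_j^{-2}}{\sum\alpha_j^2/w_j}=2\sum\kappa_j\alpha_j\sigma_j^{-2}.$$

The right-hand side is free of $w$, so these $\sigma_j^2$ are equal. The $\ell+1\ge2$ indices were arbitrary. Hence $\sigma_j^2=\tau^4\pi(\lambda_j)^2/v_j$ is a positive constant on $J$. □

### 2.3. Selection of the number of factors

Let $\mathrm{RSS}_q$ be the residual sum of squares of the $q$-factor fit. A subscript $(i)$ marks a quantity computed without observation $i$. Let $\hat q_{\rm A}$ and $\hat q_{\rm CV}$ minimize, over $1\le q\le p$,

$$\mathrm{AIC}_C(q)=n\log\Big(\frac{\mathrm{RSS}_q}{n}\Big)+\frac{2n(q+2)}{n-q-3},\qquad \mathrm{CV}_q=\sum_{i=1}^n\{y_i-\bar y_{(i)}-(x_i-\bar x_{(i)})'\hat\beta_{q(i)}\}^2$$

respectively. Of the penalty in $\mathrm{AIC}_C$ we use only that its increments tend to 2. With $\Pi_\ell$ and $\phi_\ell$ evaluated at $Z$, define for $\ell<L$

$$W_\ell=\|\Phi_\ell(Z)\|^2,\qquad \Omega_\ell=W_\ell-2\tau^2\operatorname{tr}\{(I-2\Pi_\ell)\phi_\ell(\Sigma)\pi(\Sigma)\}, \tag{13}$$

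and put $W_\ell=\Omega_\ell=0$ for $\ell\ge L$.

*Proposition 3.* Jointly with (4), for $M\le q=M+\ell\le p$,

$$n\log(\mathrm{RSS}_q/\mathrm{RSS}_p)\to W_\ell/\tau^2,\qquad \mathrm{CV}_q-\mathrm{CV}_p\to\Omega_\ell$$

in distribution. For $q<M$ both quantities tend to $\infty$ in probability. Consequently, again jointly with (4),

$$\hat q_{\rm A}\to M+\ell_{\rm A},\qquad \min(\hat q_{\rm CV},M+L)\to M+\ell_{\rm CV},$$

where $\ell_{\rm A}$ and $\ell_{\rm CV}$ are the almost surely unique minimizers of $W_\ell+2\tau^2\ell$ and $\Omega_\ell$ over $0\le\ell\le L$. The selected estimators satisfy (11) with $\ell$ replaced by $\ell_{\rm A}$ or $\ell_{\rm CV}$.

*Proof.* The statements about $\mathrm{RSS}_q$ follow from $\mathrm{RSS}_q=\mathrm{RSS}_p+(n-1)D_q'SD_q$ and $\mathrm{RSS}_p/n\to\tau^2$.

For cross-validation put $B_i=1+\|x_i\|^2+e_i^2$. Since $E(B_i^2)<\infty$, we have $\sum B_i^2=O_p(n)$ and $\max B_i=o_p(n^{1/2})$. All stochastic order terms below are uniform in $i$.

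Let $\hat e_i$ be the OLS residual and $\theta_i=O_p(n^{-1})B_i$ the leverage. Put $\tilde e_i=\hat e_i/(1-\theta_i)$ and $\tilde x_i=x_i-\bar x_{(i)}=n(x_i-\bar x)/(n-1)$. The deletion formulae

$$S_{(i)}-S=\frac{S-\tilde x_i(x_i-\bar x)'}{n-2},\qquad b_{(i)}-b=-\frac{S^{-1}\tilde x_i\tilde e_i}{n},$$

together with $\tilde x_i\tilde e_i=x_ie_i+o_p(1)B_i$, give

$$n(S_{(i)}-S,\ b_{(i)}-b)=-(x_ix_i'-\Sigma,\ \Sigma^{-1}x_ie_i)+o_p(1)B_i. \tag{14}$$

By the normal equations, $\sum\tilde x_i\tilde e_i=\sum\theta_i\tilde x_i\tilde e_i=O_p(1)$. The $i$th prediction error of PLS is $\tilde e_i+\tilde x_i'D_{q(i)}$. Therefore

$$\mathrm{CV}_q-\mathrm{CV}_p=\sum_i(\tilde x_i'D_{q(i)})^2+2\sum_i\tilde e_i\tilde x_i'(D_{q(i)}-D_q)+O_p(\|D_q\|). \tag{15}$$

We distinguish three cases.

(a) Let $q<M$. Then $D_q$ and all the $D_{q(i)}$ tend uniformly to the same non-zero vector. The first sum in (15), divided by $n$, has a positive limit, and the other terms are $o_p(n)$.

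(b) Let $q\ge M+L$. By lemma 1, $\eta^{-2}D_q$ converges along every sequence considered there, to a limit that depends only on $(H,h)$. This limit is zero if $q\geq N_3$. Let $i^*$ maximize $\|D_{q(i)}-D_q\|$. By (14), the pairs $n^{1/2}(S-\Sigma,b-\gamma)$ and $n^{1/2}(S_{(i^*)}-\Sigma,b_{(i^*)}-\gamma)$ converge jointly to the same $(H,h)$. The extended continuous mapping theorem gives $D_q=O_p(n^{-1})$ and $D_{q(i^*)}-D_q=o_p(n^{-1})$. Hence (15) is $o_p(1)$.

(c) Let $q=M+\ell$ with $0\le\ell<L$. Here we need a derivative, which we obtain by introducing a third argument. Let $F(S,b,V)$ be the residual of $V$ after $S$-orthogonal projection onto

$$\operatorname{span}(Sb,\ldots,S^Mb,\ SV,\ldots,S^\ell V).$$

The function $F$ is smooth on the open set where $S$ is positive definite and these $q$ vectors are linearly independent. For $V_n=n^{1/2}\pi(S)b$ the span is $\mathcal K_q$, and so

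$$n^{1/2}D_q=F(S,b,V_n).$$

The same identity holds after deleting observation $i$, with $V_{n(i)}=n^{1/2}\pi(S_{(i)})b_{(i)}$.

The map $(S,b)\mapsto\pi(S)b$ vanishes at $(\Sigma,\gamma)$, where its derivative is

$$\Psi(H,h)=\pi(\Sigma)h+\sum_j\sum_{r\le M}\pi[\lambda_j,\lambda_r]P_jH\gamma_r .$$

Thus $V_n\to V_\infty=\Psi(H,h)$, and $\Sigma^{1/2}QV_\infty=Z$ by (10). It follows that $(\Sigma,\gamma,V_\infty)$ lies almost surely in the open set above. With probability arbitrarily close to 1 for large $n$, the point $(S,b,V_n)$ therefore lies in a fixed compact subset of it, near which the derivative of $F$ is bounded and uniformly continuous.

Put $\psi_i=\Psi(x_ix_i'-\Sigma,\Sigma^{-1}x_ie_i)$. By (14), $V_{n(i)}-V_n=-n^{-1/2}\{\psi_i+o_p(1)B_i\}$, which is uniformly $o_p(1)$. The changes in $S$ and $b$ are $O_p(n^{-1})B_i$. Taylor's theorem now yields

$$n(D_{q(i)}-D_q)=-\dot F_n\psi_i+o_p(1)B_i, \tag{16}$$

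where $\dot F_n$ is the derivative of $F$ in $V$ at $(\Sigma,\gamma,V_n)$.

To compute it, observe that $F(\Sigma,\gamma,V)=\Sigma^{-1/2}\Phi_\ell(\Sigma^{1/2}QV)$. Differentiate the equations $z'\Sigma^r\phi_\ell(\Sigma)z=0$, $1\le r\le\ell$. Since $(\mathrm d\phi_\ell)(\Sigma)z$ lies in the range of $\Pi_\ell$, we obtain $(\mathrm d\phi_\ell)(\Sigma)z=-2\Pi_\ell\phi_\ell(\Sigma)\,\mathrm dz$. Hence $\Phi_\ell$ has derivative $(I-2\Pi_\ell)\phi_\ell(\Sigma)$, and

$$\dot F_n=Q\dot F_nQ\to\Sigma^{-1/2}(I-2\Pi_\ell)\phi_\ell(\Sigma)\Sigma^{1/2}Q .$$

By (16), the first sum in (15) is $nD_q'\Sigma D_q+o_p(1)$, which tends to $W_\ell$. By the law of large numbers, the second term is

$$-2\operatorname{tr}\{\dot F_n\,E(Q\psi_1e_1x_1'Q)\}+o_p(1).$$

Here

$$Q\psi_1=\pi(\Sigma)\Sigma^{-1}Qx_1e_1+\sum_j\sum_{r\le M}\pi[\lambda_j,\lambda_r](x_1'\gamma_r)Q_jx_1 .$$

By (2), the double sum contributes nothing to the expectation, which equals $\tau^2\pi(\Sigma)Q=\tau^2\pi(\Sigma)$. This proves convergence to $\Omega_\ell$.

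It remains to exclude ties. For $\ell<L$, the vector $\Sigma\Phi_\ell(Z)$ lies in the range of $\Pi_{\ell+1}$ and is not orthogonal to $\Phi_\ell(Z)$. Thus

$$W_0>W_1>\cdots>W_L=0\quad\text{almost surely}. \tag{17}$$

Rescaling $Z$ by $c>0$ multiplies each $W_\ell$ by $c^2$ and leaves the trace in (13) unchanged. Given the direction of $Z$, a tie can therefore occur for only finitely many values of $\|Z\|$. □

The statistic $\Omega_\ell$ has the form of Stein's (1981) unbiased risk estimate; Efron (2004) discussed the connection between such estimates and cross-validation. Its penalty is not $2\tau^2$ per factor. As the next section shows, the equivalence of cross-validation and Akaike's criterion in regular models (Stone, 1977) fails for PLS.

### 2.4. Sliced inverse regression

Only the direction of $\beta$ is identified. We measure the error of an estimator $\hat\beta$ by

$$T(\hat\beta)=\frac{a^{1/2}\Sigma^{1/2}\hat\beta}{\gamma'\Sigma\hat\beta}-a^{-1/2}\Sigma^{1/2}\gamma .$$

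Then $\|T(\hat\beta)\|^2$ is the squared tangent of the angle between $\hat\beta$ and $\beta$ in the $\Sigma$ inner product. By *asymptotic risk* we mean the mean of the limit law of $n\|T(\hat\beta)\|^2$.

Let $\xi_\perp$ be the component of $\xi$ orthogonal to $\Sigma^{1/2}\gamma$. The corresponding component $x_\perp$ of $\Sigma^{-1/2}x$ is independent of $(U,y)$. So $\xi_\perp$ is spherical normal in $p-1$ dimensions, with variance $\tau^2$ per co-ordinate. By (11),

$$n^{1/2}T(\hat\beta_{M+\ell})\to a^{-1/2}\{\xi_\perp-\Phi_\ell(Z)\}. \tag{18}$$

For OLS the limit is spherical normal with variance $\tau^2/a=(1-R^2)/R^2$.

Consider SIR (Duan and Li, 1991) with a fixed finite set of slices of the $y$-axis. Let $\tilde U$ be the standardized index and $\bar U$ its conditional mean given the slice. Suppose that $\Lambda=\operatorname{var}(\bar U)>0$. Linearizing the SIR eigenvector equation at its simple eigenvalue $\Lambda$ gives the standard expansion

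$$\Lambda\,T(\hat\beta_{\rm SIR})=n^{-1}\sum_i x_{\perp i}(\bar U_i-\Lambda\tilde U_i)+o_p(n^{-1/2}).$$

The limit for SIR is thus spherical normal with variance $(1-\Lambda)/\Lambda$. Along nested slicings that generate the Borel sets, $\Lambda$ increases to $\operatorname{var}\{E(\tilde U\mid y)\}$. By the Cauchy–Schwarz inequality this exceeds $R^2$ unless $E(U\mid y)$ is affine in $y$.

## 3. Comparisons

### 3.1. All eigenvalues relevant

For a given $\Sigma$ with a repeated eigenvalue, the following condition holds for almost every $\beta$.

*Condition 1.* Every eigenvalue of $\Sigma$ is relevant, and at least one is repeated.

Under this condition $L$ is the number of repeated eigenvalues, $\pi(\Sigma)=0$ and

$$v_j=a_j\prod_{i\ne j}(1-\lambda_j/\lambda_i)^2. \tag{19}$$

*Proposition 4.* Suppose that condition 1 holds.

(a) The asymptotic risk of $\hat\beta_q$ decreases strictly as $q$ runs from $M$ to $M+L$, where it equals that of OLS. At $q=M$ its ratio to the OLS risk is $1+\sum_jd_jv_j/\{(p-1)\tau^2\}$.

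(b) We have $P(\hat q_{\rm CV}\ge M+L)\to1$, and the cross-validated estimator is $b+O_p(n^{-1})$.

(c) For selection by $\mathrm{AIC}_C$, the ratio of the asymptotic risk to that of OLS exceeds 1 and is at most $1+2L/(p-1)$. Its supremum over the models with $p$ predictors that satisfy condition 1 tends to 2 as $p\to\infty$.

(d) If $\Lambda\ge R^2$, the limit law of $n^{1/2}T$ gives every convex set symmetric about 0 at least as much probability for SIR as for PLS. This holds for each fixed $q\ge M$ and for both selection rules.

*Proof.* By (6), $Z$ is independent of $\xi$. The risk in (18) is therefore $\{(p-1)\tau^2+E(W_\ell)\}/a$. This remains true when $\ell$ is a function of $Z$, as $\ell_{\rm A}$ and $\ell_{\rm CV}$ are. Part (a) follows from (17) and $W_0=\|Z\|^2$.

Since $\pi(\Sigma)=0$, we have $\Omega_\ell=W_\ell$, so $\ell_{\rm CV}=L$. With proposition 1 this gives part (b).

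For part (d), each PLS limit is distributed as the SIR limit plus an independent vector. A translation cannot increase the probability that a centred normal vector falls in a symmetric convex set (Anderson, 1955).

For part (c), the event $W_0<2\tau^2$ has positive probability and forces $\ell_{\rm A}=0$. Hence $E(W_{\ell_{\rm A}})>0$. Comparison with $\ell=L$ gives $W_{\ell_{\rm A}}\le2\tau^2L$. As $L\le p/2$, the ratio is at most $2+1/(p-1)$.

To approach this bound, take the identity link, $\tau^2=1$ and $L=\lfloor p/2\rfloor$ double eigenvalues $\lambda_j=\theta^j$, with $0<\theta<1$. Add one simple relevant eigenvalue if $p$ is odd. Fix $v\in(0,2)$, and use (19) to choose $\beta$ so that $v_1=\cdots=v_L=v$. The weights $w_j=\|Z_j\|^2$ are then independent $v\chi_1^2$-variables for every $\theta$. For $i\le\ell$, the polynomial

$$\frac{\lambda}{\lambda_i}\prod_{r\le\ell,\ r\ne i}\frac{\lambda-\lambda_r}{\lambda_i-\lambda_r}$$

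equals 1 at $\lambda_i$ and 0 at the other $\lambda_r$, $r\le\ell$. At $\lambda_{\ell+1},\ldots,\lambda_L$ it tends to 0 as $\theta\to0$. Hence the range of $\Pi_\ell$ tends to $\operatorname{span}(Z_1,\ldots,Z_\ell)$, and $W_\ell\to\sum_{j>\ell}w_j$.

In this limit $\ell_{\rm A}$ minimizes the random walk $\sum_{j\le\ell}(2-w_j)$, which has positive drift. By the strong law, the minimizer stays bounded as $L\to\infty$, and $W_{\ell_{\rm A}}/L\to v$. Since $W_{\ell_{\rm A}}/L\le2$, expectations converge in both limits. The supremum thus has lower limit at least $1+v/2$. Let $v\uparrow2$. □

Under condition 1, then, a rule that estimates $M$ consistently has a larger asymptotic risk than every fixed choice $q>M$. Cross-validation passes $M$ with probability tending to 1, and so attains the smallest of these risks.

### 3.2. Irrelevant eigenvalues allowed

Without condition 1, PLS can improve on OLS, and surplus factors can undo the improvement. For either selection rule, define the *regret* as the limit in distribution of

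$$\frac{na}{\tau^2}\Big\{\|T(\hat\beta_{\hat q})\|^2-\min_{1\le q\le p}\|T(\hat\beta_q)\|^2\Big\}.$$

On this scale the loss of OLS has the $\chi^2_{p-1}$-distribution.

*Proposition 5.*

(a) For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending on $\alpha$ alone, such that the regret of cross-validation is at most $C_\alpha(Lp^{1/2}+L^2)$ with probability at least $1-\alpha$.

(b) For every $p\ge2$ there are models with $L=1$ in which the regret of $\mathrm{AIC}_C$ is arbitrarily close in law to $X\,\mathbf 1(X>2)$, where $X\sim\chi^2_{p-1}$.

(c) If $M<p$ and $\operatorname{tr}\{\pi(\Sigma)\}\le0$, then $P(\hat q_{\rm CV}>M)\to1$. For $M=1$, the trace condition says that the relevant eigenvalue is at most $\operatorname{tr}(\Sigma)/p$.

*Proof.* Put $\Delta_\ell=W_\ell-2\xi'\Phi_\ell(Z)$. By (18) and proposition 3, the regret is $(\Delta_{\hat\ell}-\min_\ell\Delta_\ell)/\tau^2$, where $\hat\ell$ is $\ell_{\rm A}$ or $\ell_{\rm CV}$.

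(a) The range of $\Pi_\ell$ lies in the span of the $Z_j$, so $0\le\operatorname{tr}(\Pi_\ell Q_j)\le1$. From (13),

$$\Omega_\ell-\Delta_\ell=2\sum_{j\in J}\phi_\ell(\lambda_j)\big[\xi'Z_j-\tau^2\pi(\lambda_j)\{d_j-2\operatorname{tr}(\Pi_\ell Q_j)\}\big].$$

The Cauchy–Schwarz inequality gives $|\Omega_\ell-\Delta_\ell|\le2\Gamma W_\ell^{1/2}$ for all $\ell$, where

$$\Gamma^2=\sum_{j\in J}\Gamma_j^2,\qquad \Gamma_j=\frac{|\xi'Z_j-\tau^2\pi(\lambda_j)d_j|+2\tau^2|\pi(\lambda_j)|}{\|Z_j\|}.$$

Let $\ell^*$ minimize $\Delta_\ell$. Since $\Delta_{\ell^*}\le\Delta_L=0$, we have $W_{\ell^*}^{1/2}\le2\|Q\xi\|$. Since $\Omega_{\ell_{\rm CV}}\le0$, we have $W_{\ell_{\rm CV}}^{1/2}\le2\|Q\xi\|+2\Gamma$. The inequality $\Omega_{\ell_{\rm CV}}\le\Omega_{\ell^*}$ now yields

$$\Delta_{\ell_{\rm CV}}-\Delta_{\ell^*}\le8\Gamma\|Q\xi\|+4\Gamma^2. \tag{20}$$

Write $\|Z_j\|=v_j^{1/2}X_j$, so that $X_j\sim\chi_{d_j}$. Regress $Q_j\xi$ on $Z_j$ by (6), and use $\tau|\pi(\lambda_j)|\le v_j^{1/2}$. This gives

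$$\Gamma_j/\tau\le|Y_j|+(|X_j^2-d_j|+2)/X_j,$$

with $Y_j$ standard normal. If $d_j\ge3$, then $E\{(X_j^2-d_j)^2/X_j^2\}=2d_j/(d_j-2)\le6$ and $E(X_j^{-2})\le1$. If $d_j\le2$, the last term is at most $X_j+4/X_j$, and $X_j$ has a bounded density. In all cases $P(\Gamma_j>\tau s)\le C/s$ for $s>0$, with an absolute constant $C$. Hence

$$P(\Gamma>\tau s)\le\sum_{j\in J}\frac{E\{\min(\Gamma_j^2,\tau^2s^2)\}}{\tau^2s^2}\le\frac{2CL}{s}.$$

Combining this with (20) and $E\|Q\xi\|^2\le p\tau^2$ proves part (a).

(b) Let $\beta$ be an eigenvector for a simple eigenvalue $\lambda_1$, and let $\lambda_2=\theta\lambda_1$ have multiplicity $p-1$, with $0<\theta<1$. Then $M=L=1$, $\pi(\lambda_2)=1-\theta$ and $v_2=\tau^2(1-\theta)^2+a\theta^2$. By (6), $Q\xi-Z$ has covariance $\theta^2(a+\tau^2)Q$. Let $\theta\to0$ with $a$ and $\tau^2$ fixed. Then $(W_0,\Delta_0)/\tau^2\to(X,-X)$ in distribution. Finally, $\Delta_1=0$, and $\ell_{\rm A}=1$ exactly when $W_0>2\tau^2$.

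(c) Here $L\ge1$ and $\Omega_0=W_0-2\tau^2\operatorname{tr}\{\pi(\Sigma)\}>0=\Omega_L$ almost surely. □

Thus, when $L^2$ is small relative to $p$, the regret of cross-validation is small relative to the loss of OLS, whatever the link and the eigenvalues. The regret of $\mathrm{AIC}_C$ can be nearly all of that loss.

The model in part (b) covers equally correlated predictors with equal coefficients. For $p=5$, as the correlation tends to 1, the limiting probability of selecting one factor tends to $P(\chi_4^2<2)=0.26$ for $\mathrm{AIC}_C$. For cross-validation it tends to $P(\chi^2_4<8)=0.91$.

### 3.3. The three designs of Naik and Tsai

Naik and Tsai (2000) used $p=5$ and $\beta=(1,1,1,1,10)'$ with three covariance structures. Each satisfies condition 1 with $L=1$. Write $d$ and $v$ for the values of $d_j$ and $v_j$ at the repeated eigenvalue. In the range of $Q$, the asymptotic variance of $\hat\beta_M$ is $1+v/\tau^2$ times that of OLS. Moreover,

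$$P(\hat q_{\rm A}=M)\to P(\chi_d^2<2\tau^2/v),\qquad P(\hat q_{\rm CV}=M)\to0,$$

and the remaining limiting probability for $\hat q_{\rm A}$ is at $M+1$. Table 1 evaluates (19) for their linear model, in which $\tau^2=1$.

**Table 1.** Constants for the three designs with the identity link

| Design | $M$ | $d$ | $v$ |
|---|---|---|---|
| $x_1,\ldots,x_4$ independent $N(0,1)$, and $x_5-x_4$ an independent $N(0,\delta^2)$ variable, $0<\delta\le1$ | 3 | 2 | $3/\delta^4$ |
| Unit variances and common correlation $\rho\in(0,1)$ | 2 | 3 | $1620\rho^2(1-\rho)/(1+4\rho)^2$ |
| $\Sigma=I$ | 1 | 4 | $104$ |

In the first design the inflated directions are the contrasts among the first three coefficients. With $q=M$, collinearity between $x_4$ and $x_5$ thus damages the coefficients of predictors that are independent of both.

In the third design Naik and Tsai expected one factor to be selected, and PLS to coincide with OLS. In fact one-factor PLS has 105 times the asymptotic risk of OLS, and $\mathrm{AIC}_C$ selects it with limiting probability $P(\chi_4^2<2/104)=4.6\times10^{-5}$. Their estimator does behave almost like OLS, but this is because it takes a second factor.

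By proposition 4, a first-order advantage of PLS over SIR in any of the three designs requires $\Lambda<R^2$. It must come from the information lost by slicing, and OLS then shares it.

## 4. Conclusions

The number of relevant eigenvalues is the smallest number of factors that makes PLS consistent, but it need not be the best number. Under condition 1 it is the worst consistent choice, and exactly one further factor for each repeated eigenvalue removes the excess risk. Leave-one-out cross-validation supplies these factors. A criterion that charges one parameter per factor can stop too early in that situation, and too late when irrelevant eigenvalues are present.

Our limits take $n\to\infty$ with the model fixed. Statements about large $p$ or extreme collinearity concern the limit laws, and do not cover joint limits with $n$. In particular, they need not describe the smallest values of $\delta$ in a simulation with $n=1000$. Exact ties between eigenvalues are not essential: by contiguity, the orders in proposition 1 persist when the predictor covariance is $\Sigma+O(n^{-1/2})$ and the law of $y$ given $x$ is unchanged. We have not treated a growing number of predictors, non-normal predictors or cross-validation with a fixed number of folds.

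## References

Anderson, T. W. (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Am. Math. Soc.*, **6**, 170–176.

Basa, J., Cook, R. D., Forzani, L. and Marcos, M. (2024) Asymptotic distribution of one-component partial least squares regression estimators in high dimensions. *Can. J. Statist.*, **52**, 118–130.

Blazère, M., Gamboa, F. and Loubes, J.-M. (2014) PLS: a new statistical insight through the prism of orthogonal polynomials. *Preprint* arXiv:1405.5900.

Brillinger, D. R. (1983) A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann* (eds P. J. Bickel, K. A. Doksum and J. L. Hodges), pp. 97–114. Belmont: Wadsworth.

Carson, E., Liesen, J. and Strakoš, Z. (2022) Towards understanding CG and GMRES through examples. *Preprint* arXiv:2211.00953.

Castelli, L., Gannaz, I. and Marteau, C. (2024) Regularization and prediction results for PLS regression. *Preprint* arXiv:2410.10237, revised 2026.

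Cook, R. D. and Forzani, L. (2019) Partial least squares prediction in high-dimensional regression. *Ann. Statist.*, **47**, 884–908.

Cook, R. D., Helland, I. S. and Su, Z. (2013) Envelopes and partial least squares regression. *J. R. Statist. Soc.* B, **75**, 851–877.

Cramér, H. (1936) Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*, **41**, 405–414.

del Val, D., Berrendero, J. R. and Suárez, A. (2023) Relation between PLS and OLS regression in terms of the eigenvalue distribution of the regressor covariance matrix. *Preprint* arXiv:2312.01379.

Denham, M. C. (1997) Prediction intervals in partial least squares. *J. Chemometr.*, **11**, 39–52.

Duan, N. and Li, K. C. (1991) Slicing regression: a link-free regression method. *Ann. Statist.*, **19**, 505–530.

Efron, B. (2004) The estimation of prediction error: covariance penalties and cross-validation. *J. Am. Statist. Ass.*, **99**, 619–632.

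Helland, I. S. (1990) Partial least squares regression and statistical models. *Scand. J. Statist.*, **17**, 97–114.

Helland, I. S. (2025) On optimal linear prediction. *Preprint* arXiv:2412.19186.

Helland, I. S. and Almøy, T. (1994) Comparison of prediction methods when only a few components are relevant. *J. Am. Statist. Ass.*, **89**, 583–591.

Hurvich, C. M. and Tsai, C. L. (1989) Regression and time series model selection in small samples. *Biometrika*, **76**, 297–307.

Krämer, N. and Sugiyama, M. (2011) The degrees of freedom of partial least squares regression. *J. Am. Statist. Ass.*, **106**, 697–705.

Magnanensi, J., Bertrand, F., Maumy-Bertrand, M. and Meyer, N. (2015) A new universal resample stable bootstrap-based stopping criterion in PLS components construction. *Preprint* arXiv:1507.01404.

Naik, P. and Tsai, C.-L. (2000) Partial least squares estimator for single-index models. *J. R. Statist. Soc.* B, **62**, 763–771.

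Paquette, E. and Trogdon, T. (2023) Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. *Communs Pure Appl. Math.*, **76**, 1085–1136.

Phatak, A., Reilly, P. M. and Penlidis, A. (2002) The asymptotic variance of the univariate PLS estimator. *Lin. Alg. Applic.*, **354**, 245–253.

Stein, C. M. (1981) Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

Stone, M. (1977) An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *J. R. Statist. Soc.* B, **39**, 44–47.

Trotter, H. F. (1984) Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő. *Adv. Math.*, **54**, 67–82.

van der Vaart, A. W. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.
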